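\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sens}{\mathrm{sens}}
\newtheorem{propn}{Proposition}

\title{Stable Colorings of Random Digraphs: Existence and a Threshold for Low-Sensitivity Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A stable $k$-coloring of a digraph is a pure equilibrium of the game in which
every vertex picks one of $k$ colors and tries to differ from its out-neighbors.
Kun, Powers and Reyzin proved that existence is NP-complete to decide, and
conjectured that colorings can be found in random graphs. We study the random
digraph on $n$ vertices with arc probability $d/n\le 1/2$, for fixed $k\ge2$. We
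prove that stable colorings exist with high probability if $d\to\infty$ and $k$
divides $n$. Yet once $d$ exceeds a constant depending on $k$, random-order best
response from a fixed start takes exponential time to reach one, and every
algorithm of sensitivity $o(n)$ fails to find one, even approximately. This
class includes normalized polynomials of degree $o(n)$ and polynomial-size
circuits of bounded depth, though not all polynomial-time algorithms. For large
$k$ we show that the threshold for the class is $d=(1/2+o_k(1))\,k\ln k$.
\end{abstract}

\section{Introduction}

In many games a player gains by avoiding the choices of certain others. A
transmitter wants a frequency that its interferers do not use, and a firm wants
a product that its rivals do not sell. These relations are often one-sided, so
they are naturally described by a digraph. Each vertex chooses one of $k$ colors
and earns one unit for every out-neighbor of a different color. A pure
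equilibrium of this game is called a \emph{stable $k$-coloring}.

When every arc is reciprocated, selfish moves lead to a stable coloring in
polynomial time. For general digraphs a stable coloring need not exist, and Kun,
Powers and Reyzin~\cite{KPR13} proved that deciding whether it does is
NP-complete for every $k\ge2$. They conjectured that the colorings which are
hard in the worst case can be found in random graphs.

For digraphs, the conjecture raises two questions. Does a typical network have an
equilibrium, and can the players or a designer get there? Counting does not make
either answer obvious. There are $k^n$ colorings, and in a balanced one each
vertex is content with probability about $1/k$. The expected number of equilibria
of a dense random digraph is therefore $e^{o(n)}$, on the border between
satisfiable and unsatisfiable.

We show that the two questions have different answers. Equilibria exist, because
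the first moment is on the border for a structural reason that also controls the
second moment. The same scarcity makes every equilibrium repelling: recoloring a
small fraction $\delta$ of the vertices upsets a fraction of order
$\sqrt\delta$. This defeats best-response dynamics. It also defeats every
algorithm, whatever its running time, that changes $o(n)$ colors on average when
one player redraws its out-neighbors. For many colors we find the density at
which these algorithms begin to fail.

\subsection{Previous work}

Carosi, Flammini and Monaco~\cite{CFM17} compute approximate equilibria of the
directed game, and D'Ascenzo et al.~\cite{DDFM22} study its dynamics
experimentally. Apt, Simon and Wojtczak~\cite{ASW16} treat coordination on
digraphs. Anastos et al.~\cite{ACKK24} find majority $3$-colorings of random
digraphs, in which a vertex shares its color with at most half of its
out-neighbors. That condition is weaker than stability. For undirected graphs,
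Jain, Stephan and Tang~\cite{JST26} study the worst-case complexity of strictly
unfriendly partitions, and Minzer, Sah and Sawhney~\cite{MSS24} prove that
$G(n,1/2)$ has bisections that satisfy every vertex with a large margin.

Daskalakis, Dimakis and Mossel~\cite{DDM11} study pure equilibria of graphical
games with independent random payoff tables. In our setting the payoffs are fixed
and only the network is random, so best responses to different colorings are
strongly dependent. For two colors our problem is close to that of fixed points
of asymmetric spin glasses, whose expected number was computed by Gutfreund, Reger
and Young~\cite{GRY88}. The overlap map in Section~\ref{sec:exist} is a version
of the one Derrida and Pomeau~\cite{DP86} introduced for random automata. To pass
from a second moment bound to high probability we expose one constraint at a
time, as Perkins and Xu~\cite{PX21} and Sah and Sawhney~\cite{SS23} do for the
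symmetric perceptron.

Our lower bounds use the overlap gap method of Gamarnik and Sudan~\cite{GS17},
which was extended to low-degree polynomials in~\cite{GJW20}.
Lemma~\ref{lem:chain} is the argument of Huang and Sellke~\cite{HS25}, stated for
a variant of the average sensitivity of Varma and Yoshida~\cite{VY21}. The first
case of Theorem~\ref{thm:threshold} adapts Wein's argument for independent
sets~\cite{W22}, which builds on~\cite{RV17}. The threshold in that theorem is the
density at which the proper colorings of the underlying graph
shatter~\cite{AC08}. Proper colorings disappear at twice that density, whereas
our theorem continues up to arc probability $1/2$.

\subsection{Results}

Let $D(n,p)$ be the random digraph with arc probability $p\le1/2$, let $d=pn$,
and fix $k\ge2$. We prove the following.

\begin{enumerate}
\item \emph{If $d\to\infty$ and $k$ divides $n$, then $D(n,p)$ has a stable
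$k$-coloring with high probability} (Theorem~\ref{thm:exist}).\\
For $k=2$ this fails at every constant $d>0$. At every density, still with
$k\mid n$, all but $O(\sqrt{n\ln n})$ vertices can be satisfied with high
probability (Proposition~\ref{prop:near}).

\item \emph{If $d\ge d_1(k)$, then random-order best response, started
independently of the digraph, takes exponential time, and all algorithms of
sensitivity $o(n)$ fail} (Theorem~\ref{thm:hard}).\\
Both statements hold even if a small constant fraction of the vertices may be
left unsatisfied. For these algorithms, the directed case of the conjecture
of~\cite{KPR13} is false for every $k\ge2$.

\item \emph{For large $k$, the threshold for algorithms of sensitivity $o(n)$ is
$d=(\frac12+o_k(1))k\ln k$} (Proposition~\ref{prop:greedy} and
Theorem~\ref{thm:threshold}).\\
Below it a greedy algorithm succeeds. Above it they all fail, up to $p=1/2$.
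\end{enumerate}

The lower bounds are unconditional, but they do not cover all polynomial-time
algorithms. We do not treat strictly stable colorings of undirected graphs, to
which the conjecture also refers.

\section{Preliminaries}

Let $G$ be a loopless digraph on $V=\{1,\dots,n\}$. The \textbf{row} of a vertex
$v$ is the indicator vector of its out-neighborhood. A \textbf{coloring} is a map
$c:V\to\{1,\dots,k\}$, and $\dist(c,c')$ is the Hamming distance. Given $c$ and a
row $x$, the \textbf{load} of color $i$ is
\[
X_i=\sum_{u:\,c(u)=i}x_u ,
\]
and a \textbf{best response} is a color of minimum load. A vertex is
\textbf{happy} if its color is a best response for its row. The coloring is
\textbf{stable} if every vertex is happy, and \textbf{$\zeta$-stable} if at most
$\zeta n$ vertices are unhappy.

In $D(n,p)$ each of the $n(n-1)$ arcs is present independently with probability
$p$, so the rows are independent. Throughout, $p=d/n\le1/2$, $k$ is fixed and
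$n\to\infty$. Implicit constants never depend on $n$ or $p$. We write $\KL$ for
relative entropy, identifying a number in $[0,1]$ with a Bernoulli distribution,
and w.h.p.\ for ``with probability $1-o(1)$.''\\

\noindent\textbf{Algorithms and sensitivity}\ \
An \textbf{algorithm} is a map $f$ that takes a digraph and independent coins and
returns a matrix in $\mathbb R^{n\times k}$. A coloring $c$ \textbf{agrees} with
$f$ at $v$ if $f_{v,c(v)}\ge f_{v,j}+1$ for all $j\ne c(v)$. We say that $f$
\textbf{$\zeta$-succeeds} if some $\zeta$-stable coloring agrees with it at all
but $\zeta n$ vertices. Its \textbf{sensitivity} is
\[
\sens(f)=\E\,\|f(G)-f(G')\|_F^2 ,
\]
where $G\sim D(n,p)$, the digraph $G'$ is obtained by redrawing the row of one
uniformly random vertex, and both runs use the same coins.

An algorithm that outputs a coloring is represented by its $0/1$ matrix. Its
sensitivity is twice the expected number of recolored vertices, and so is at most
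$2n$. In general, let $f=\sum_{S\subseteq V}f_S$ be the Efron--Stein decomposition
with respect to the rows. Then
\begin{equation}\label{eq:es}
\sens(f)=\frac2n\sum_S|S|\;\E\|f_S\|_F^2 .
\end{equation}
The following algorithms have sensitivity $o(n)$.
\begin{itemize}
\item Polynomials of degree $o(n)$ in the arc indicators, normalized so that
$\E\|f\|_F^2=O(n)$. This follows from~\eqref{eq:es}.
\item Rules in which each vertex adaptively reads $o(n)$ rows and then picks a
color, with shared coins and unlimited computation. A vertex can change its color
only if it reads the redrawn row.
\item Polynomial-size circuits of bounded depth. Let $n$ selector bits choose
between the rows of two independent digraphs. By Boppana's theorem~\cite{B97},
each output bit has polylogarithmic total influence in these bits.
\end{itemize}

\noindent\textbf{Best responses to a random row}\ \
Call a coloring \textbf{$B$-balanced} if its class sizes differ by at most
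$Bn/\sqrt d$.

\begin{lemma}\label{lem:row}
For every $B\ge0$ there are $a>0$ and $d_0$ with the following property. Let
$d\ge d_0$, let $c$ be $B$-balanced, and let $x\in\{0,1\}^n$ have independent
Bernoulli$(p)$ entries.
\begin{enumerate}
\item[(i)] Each color is the unique best response with probability at least $a$.
\item[(ii)] There are several best responses with probability $\Theta(1/\sqrt d)$.
\item[(iii)] If $\dist(c,c')=\delta n$ and $1/(ad)\le\delta\le1/(4k)$, then there
is a color which, with probability at least $a\sqrt\delta$, is a best response to
$c$ but not to $c'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The loads are independent binomials with variances $\Theta(d)$ and means within
$B\sqrt d$ of each other. So (i) and (ii) follow from the local limit theorem.

For (iii), we may assume that at least $\delta n/k^2$ vertices have color $1$ in
$c$ and color $2$ in $c'$. Let $X'$ be the loads for $c'$, and put
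$Z=(X_1'-X_2')-(X_1-X_2)$. This depends only on the entries of $x$ where $c$ and
$c'$ differ. One of its independent summands is $-2$ times a binomial of variance
$\Omega(\delta d)$. Hence $|Z|\ge\ell$ with probability at least $1/2$, for an
integer $\ell=\Theta(\sqrt{\delta d})$. After exchanging the names $1$ and $2$ if
necessary, $Z\ge\ell$ with probability at least $1/4$.

By Chebyshev's inequality, with probability at least $1/8$ this holds and the
contribution of those entries to each $X_i$ is within $O(\sqrt d)$ of its mean.
Condition on such an outcome. The $X_i$ are now independent shifted binomials with
at least $n/(2k)$ trials, and their means are within $O(\sqrt d)$ of each other.
By the local limit theorem, with probability $\Omega(\ell/\sqrt d)$ the load $X_1$
is minimal and $X_2<X_1+\ell$. In that event $X_1'>X_2'$. \hfill$\square$
\end{proof}

The actual row of $v$ has $x_v=0$. This changes the probabilities in the lemma by
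$O(p/\sqrt d)=o(1)$.

\section{Existence of stable colorings}\label{sec:exist}

A proper coloring of the underlying undirected graph is stable, and in sparse
digraphs one can be found greedily. The algorithm is
classical~\cite{GM75,SU84}. We recall it in order to bound its sensitivity.

\begin{propn}\label{prop:greedy}
Let $\varepsilon>0$, let $k\ge k_0(\varepsilon)$ and let
$d\le(\frac12-\varepsilon)k\ln k$. A polynomial-time algorithm of sensitivity
$O(\ln^2n)$ finds a stable $k$-coloring of $D(n,p)$ w.h.p.
\end{propn}

\begin{proof}
Work in the underlying graph, whose mean degree is at most $2d$. Scan the
vertices in order. Give each the first of the colors $1,\dots,k-3$ that no earlier
neighbor has, and leave it uncolored if there is none. Then use the last three
colors to color properly each uncolored component that has at most one cycle and
at most $\ln^2n$ vertices. Give color $k$ to anything left.

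The first phase removes $k-3$ greedy independent sets in turn. Each removal leaves
the pairs among the remaining vertices unexposed, and w.h.p.\ it lowers their mean
degree from $y$ to $y-\ln(1+y)+o(1)$. It takes at most
$(1-2\varepsilon+o_k(1))k$ removals to reach $y\le k/\ln k$, and $o_k(1)k$ more to
reach $y\le1/2$. The uncolored graph is then subcritical, so w.h.p.\ the second
phase colors all of it.

Now redraw the row of $v$. The first phase can change only at vertices reached by
an increasing path from $v$ or from one of its old or new neighbors. The expected
number of these vertices and their neighbors is $O(1)$, because
$\sum_\ell(2d)^\ell/\ell!$ is bounded. The second phase changes only in components
that contain one of them, which accounts for $O(\ln^2 n)$ vertices each.
\hfill$\square$
\end{proof}

Proper colorings exist w.h.p.\ for constant $d<(k-1)\ln(k-1)$~\cite{AN05}, but not
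much further. To reach all densities we count equilibria with weights that come
from breaking ties at random.

For the rest of this section let $k$ divide $n$, and let $\mathcal B$ be the set
of colorings with equal class sizes. Give each vertex an auxiliary loop with
probability $p$ and count it in the loads. A loop only raises the load of the
vertex's own color, so a vertex that is happy with it is happy without it. The
rows $x^v$ are now identically distributed.

Let $w_i(c,x)$ be the probability that a uniformly random best response equals
$i$. Then $\sum_iw_i=1$, and $\E w_i=1/k$ for $c\in\mathcal B$. For $A\subseteq V$
put
\[
L_A=\frac1{|\mathcal B|}\sum_{c\in\mathcal B}\ \prod_{v\in A}k\,w_{c(v)}(c,x^v).
\]
We have $\E L_A=1$, and a stable coloring exists whenever $L_V>0$. Write
$\langle\cdot\rangle_A$ for the average over independent colorings $c,c'$, each
drawn with probability proportional to its term in $L_A$.

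The \textbf{overlap} of $c,c'\in\mathcal B$ is the $k\times k$ matrix $R$ in which
$R_{ij}$ is the fraction of vertices with $c(v)=i$ and $c'(v)=j$. Let $U$ be the
matrix with all entries $1/k^2$, and define the \textbf{overlap map} by
\[
T(R)_{ij}=\E\,[\,w_i(c,x)\,w_j(c',x)\,].
\]
For any function $H(c,c')$, independence of the rows gives
\begin{equation}\label{eq:second}
\E\big[L_A^2\langle H\rangle_A\big]=\frac{k^{2n}}{|\mathcal B|^2}
\sum_{c,c'\in\mathcal B}H(c,c')\prod_{v\in A}T(R)_{c(v)c'(v)}
\prod_{v\notin A}U_{c(v)c'(v)} ,
\end{equation}
where $L_A^2\langle H\rangle_A$ means $0$ if $L_A=0$. The prefactor is
$O(n^{k-1})$. The reason for our choice of weights is that $T(R)$ is itself a
probability distribution.

\begin{propn}\label{prop:near}
Let $k\ge2$ divide $n$. For every $p$, the digraph $D(n,p)$ has a stable
$k$-coloring with probability at least $n^{-O(1)}$. W.h.p.\ it has a $k$-coloring
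with $O(\sqrt{n\ln n})$ unhappy vertices.
\end{propn}

\begin{proof}
Take $A=V$ and $H=1$ in~\eqref{eq:second}. The terms with a given overlap $R$ add
up to the probability that $n$ samples from $T(R)$ have empirical distribution
$R$, which is at most $1$. There are $n^{O(1)}$ overlaps, so
$\Pr[L_V>0]\ge1/\E L_V^2\ge n^{-O(1)}$. Changing one row changes the minimum
number of unhappy vertices by at most $1$, so McDiarmid's inequality gives the
second statement. \hfill$\square$
\end{proof}

\begin{theorem}\label{thm:exist}
Let $k\ge2$ divide $n$, and suppose that $d\to\infty$ and $p\le1/2$. Then w.h.p.\
$D(n,p)$ has a stable $k$-coloring.
\end{theorem}

We first show that $T$ moves every overlap other than $U$. In this section
$\|\cdot\|$ is the operator norm.

\begin{lemma}\label{lem:map}
Suppose that $d\to\infty$. There is a constant $\alpha\in[0,1)$ such that the
following hold uniformly in $R$.
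\begin{enumerate}
\item[(i)] For $R$ in a fixed neighborhood of $U$,
\[
T(R)-U=\alpha(R-U)+o(\|R-U\|)+O(\|R-U\|^2+1/n).
\]
\item[(ii)] For fixed $\varepsilon>0$, if $\|R-U\|\ge\varepsilon$ and
$\theta\in[0,1]$, then
\[
\KL\big(R\,\big\|\,\theta T(R)+(1-\theta)U\big)=\Omega(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The Gaussian limit.} Let $\xi,\xi'$ be jointly Gaussian standard vectors in
$\mathbb R^k$ with cross-covariance $kR$. Let $T_\infty(R)$ be the joint law of the
positions of their minima. By the central limit theorem and compactness,
$T_\infty$ is continuous and $T-T_\infty\to0$ uniformly.

Put $\rho(R)=k\|R-U\|\in[0,1]$. The position of the minimum depends only on the
part of $\xi$ orthogonal to the all-ones vector, and the canonical correlations
between these parts of $\xi$ and $\xi'$ are at most $\rho(R)$. By symmetry, the
linear Hermite component of $\ind{\arg\min\xi=i}$ is $-b(\xi_i-\bar\xi)$ for some
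constant $b$, where $\bar\xi$ is the mean of the coordinates. Set $\alpha=kb^2$.

Let $\phi$ be a function on the colors with mean $0$ and variance $1$. The linear
component of $\phi(\arg\min\xi)$ has variance $\alpha$, and $\alpha<1$ because this
function is bounded. Components of degree at least $2$ have correlation at most
$\rho(R)^2$. Therefore
\begin{equation}\label{eq:hermite}
k\,\|T_\infty(R)-U-\alpha(R-U)\|\le(1-\alpha)\rho(R)^2 .
\end{equation}
In particular $\rho(T_\infty(R))<\rho(R)$ when $0<\rho(R)<1$.

The same strict inequality holds when $\rho(R)=1$ and $kR$ is not a permutation
matrix. Otherwise $\phi(\arg\min\xi)$ would be a function of $\xi'$ for some
nonconstant $\phi$. The conditional covariance $I-k^2RR^{\top}$ of $\xi$ given
$\xi'$ is nonzero and annihilates the all-ones vector. So given $\xi'$, the vector
$\xi$ has an independent Gaussian component along some nonconstant vector $z$.
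Choose colors $i,i'$ with $\phi(i)\ne\phi(i')$ and $z_i\ne z_{i'}$. With positive
probability the line through $\xi$ in direction $z$ passes from the region where
$i$ is minimal into the region where $i'$ is minimal. This is a contradiction.

\smallskip\noindent\emph{Proof of (i).} Assume that all entries of $R$ are at least
$1/(2k^2)$. Each entry of $T(R)$ equals $\E h(X,X')$ for a bounded function $h$ of
the two load vectors. These are the row and column sums of independent binomials
$N_{ij}\sim\Bin(nR_{ij},p)$.

A \emph{move} exchanges the $c'$-colors of two vertices, of types $(i,j)$ and
$(i',j')$ say. It matters only if exactly one of them is an out-neighbor. It
changes $\E h$ by $p(1-p)$ times the expectation of a mixed second difference of
$h$, in the directions $(e_i-e_{i'},0)$ and $(0,e_{j'}-e_j)$. Likewise, the second
difference of $\E h$ under two moves is $p^2(1-p)^2$ times an expected fourth
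difference.

Each of these directions is realized by raising one $N_{ij}$ and lowering another.
The first difference of the mass function of a binomial of variance $\Theta(d)$
has $\ell_1$-norm $O(d^{-1/2})$, by unimodality. Splitting the binomial into $r$
independent parts bounds the $r$-th difference by $O(d^{-r/2})$. Summation by parts
now shows that the first and second differences of $T$ under moves are
$O(p/d)=O(1/n)$ and $O(p^2/d^2)=O(1/n^2)$.

The moves with $i'=j'=k$ form a basis of the lattice of overlaps. Expanding around
an overlap $R_0$ within $O(1/n)$ of $U$ gives a bounded linear map $M$ with
\[
T(R)=T(R_0)+M(R-U)+O(\|R-U\|^2+1/n).
\]
Permuting the rows of $R_0$ permutes the rows of $T(R_0)$, and it moves $R_0$ by
only $O(1/n)$. Averaging over these permutations shows that $T(R_0)=U+O(1/n)$.
Finally, compare the expansion with~\eqref{eq:hermite} at a small fixed distance
$\eta$ from $U$. We find that $M$ differs from multiplication by $\alpha$ by
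$O(\eta)+o(1)$. As $\eta$ is arbitrary, (i) follows.

\smallskip\noindent\emph{Proof of (ii).} Relabel the colors of $c'$ to maximize the
trace of $R$, and let $\delta=1-\mathrm{tr}\,R$. Let $\delta_0$ be a small
constant. On the compact set where $\delta\ge\delta_0$ and
$\|R-U\|\ge\varepsilon$ we have
\[
\rho\big(\theta T_\infty(R)+(1-\theta)U\big)=\theta\rho(T_\infty(R))<\rho(R).
\]
By uniform convergence and Pinsker's inequality, the divergence there is
$\Omega(1)$.

Now let $\delta<\delta_0$, and let $\delta'$ be the off-diagonal mass of
$\theta T(R)+(1-\theta)U$. Ties are broken independently for $c$ and $c'$, so
Lemma~\ref{lem:row}(ii) gives $\delta'=\Omega(1/\sqrt d)$. If $\delta\ge1/(ad)$,
then Lemma~\ref{lem:row}(iii) also gives $\delta'=\Omega(\sqrt\delta)$. In either
case $\delta'\ge2\delta$. The divergence is therefore at least
$\KL(\delta\|\delta')\ge\delta'/8=\Omega(n^{-1/2})$. \hfill$\square$
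\end{proof}

For $|A|=t<n$, let $R'$ be the overlap of $c$ and $c'$ on $V\setminus A$,
normalized to have total mass $1$. Put
\[
Q=n\|R-U\|^2+(n-t)\|R'-U\|^2 .
\]

\begin{lemma}\label{lem:moment}
Suppose that $d\to\infty$. There is a constant $\kappa>0$ such that
$\Xi_A=L_A^2\langle e^{\kappa\min(Q,\sqrt n)}\rangle_A$ satisfies $\E\,\Xi_A=O(1)$,
uniformly in $A$.
\end{lemma}

\begin{proof}
Let $R''$ be the overlap on $A$ and let $\theta=t/n$, so that
$R=\theta R''+(1-\theta)R'$. In~\eqref{eq:second}, the products with given $R'$ and
$R''$ add up to a probability $P(R',R'')$. It is the probability that $t$ samples
from $T(R)$ and $n-t$ samples from $U$ have empirical distributions $R''$ and $R'$.

By Lemma~\ref{lem:map}(i) we can fix $\varepsilon>0$ such that, whenever
$\|R-U\|<\varepsilon$, the entries of $T(R)$ are at least $1/(2k^2)$ and
\[
\|T(R)-U\|\le\tfrac{1+\alpha}2\|R-U\|+O(1/n).
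\]

If $\|R-U\|\ge\varepsilon$, then convexity of $\KL$ and Lemma~\ref{lem:map}(ii)
give
\[
P(R',R'')\le e^{-t\,\KL(R''\|T(R))-(n-t)\KL(R'\|U)}\le e^{-\Omega(\sqrt n)} .
\]
There are $n^{O(1)}$ such terms, so for small $\kappa$ they contribute $o(1)$.

If $\|R-U\|<\varepsilon$, let $J=t\|R''-T(R)\|^2+(n-t)\|R'-U\|^2$. Stirling's
formula gives
\[
P(R',R'')=O\big(((t+1)(n-t))^{-(k^2-1)/2}\big)\,e^{-\Omega(J)} .
\]
By convexity of the squared norm,
\[
J\ge n\|R-\theta T(R)-(1-\theta)U\|^2\ge\Omega(n\|R-U\|^2)-O(1).
\]
So $Q=O(J+1)$. For small $\kappa$, half of the exponent $\Omega(J)$ absorbs
$e^{\kappa Q}$ and leaves a factor $e^{-\Omega(n\|R-U\|^2)}$. For fixed $R$, use the
other half to sum over the overlap on the smaller of $A$ and $V\setminus A$. This
cancels the prefactor of the smaller part and leaves $O(n^{-(k^2-1)/2})$. The sum
over the $(k-1)^2$-dimensional lattice of overlaps $R$ contributes
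$O(n^{(k-1)^2/2})$, and the prefactor of~\eqref{eq:second} is $O(n^{k-1})$. These
three powers of $n$ cancel. \hfill$\square$
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exist}]
Expose the rows in a uniformly random order. We use the subscript $t$ for the set
of the first $t$ vertices. If $v$ is the next vertex, then $L_{t+1}=L_t(1+Y_t)$,
where
\[
Y_t=\langle k\,w_{c(v)}(c,x^v)-1\rangle_t
\]
has conditional mean zero. Fix a large constant $\Lambda$. Stop the process when
$L_t<1/\Lambda$, or when a step has $Y_t<-1/2$. In the second case, call the step
\emph{bad} and do not apply it. Let $\tilde L_t$ be the stopped process, and let
$I_t$ indicate that it is still running at time $t$. It suffices to show that it
stops with probability $O(1/\ln\Lambda)+o(1)$.

\smallskip\noindent\emph{1) Small values.}
Given the past and $v$, the variance of $Y_t$ is
$k^2\langle(T(R)-U)_{c(v)c'(v)}\rangle_t$. The entries of $T(R)-U$ sum to zero, so
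the average of this over $v$ is
\begin{equation}\label{eq:var}
k^2\Big\langle\sum_{i,j}(T(R)-U)_{ij}\,(R'-U)_{ij}\Big\rangle_t .
\end{equation}
Put $b_t=1/\sqrt{n(n-t)}$, so that $\sum_tb_t\le2$. By Lemma~\ref{lem:moment},
\[
\E\big[I_t\langle\ind{Q>\sqrt n}\rangle_t\big]=O(\Lambda^2e^{-\kappa\sqrt n})=o(b_t).
\]
When $Q\le\sqrt n$ we have
\begin{gather*}
\|R-U\|\le n^{-1/4},\qquad \|R-U\|\,\|R'-U\|\le b_tQ,\\
n^{-1}\|R'-U\|\le b_tn^{-1/4}.
\end{gather*}
With $q_t=\E[I_t\langle\min(Q,\sqrt n)\rangle_t]$, Lemma~\ref{lem:map}(i) therefore
gives
\[
\E[I_tY_t^2]=O(b_t(1+q_t)).
\]

Let $\psi(y)=\ln(1+1/y)$. By Jensen's inequality,
\[
\kappa\langle\min(Q,\sqrt n)\rangle_t\le\ln(\Xi_t/L_t^2)\le\Xi_t+2\psi(L_t),
\]
so $q_t=O(1+\E\psi(\tilde L_t))$. Since $\psi''(y)\le y^{-2}$, for $Y\ge-1/2$ we
have
\[
\psi(y(1+Y))\le\psi(y)+y\psi'(y)Y+2Y^2 .
\]
Also $\psi'<0$, and $Y_t\ind{Y_t\ge-1/2}$ has nonnegative conditional mean. Hence
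\[
\E\psi(\tilde L_{t+1})\le\E\psi(\tilde L_t)+O(b_t)\big(1+\E\psi(\tilde L_t)\big).
\]
It follows that $\E\psi(\tilde L_t)$ and $q_t$ are bounded, for large $n$, by a
constant independent of $t$ and $\Lambda$. By Markov's inequality,
$\Pr[\tilde L_n<1/\Lambda]=O(1/\ln\Lambda)$.

\smallskip\noindent\emph{2) Bad steps.}
Write $Y_t=Y_t'+Y_t''$, where $Y_t'$ is the orthogonal projection onto the linear
functions $x^v_u-p$ of the new row. By symmetry and $\sum_iw_i=1$, the projection
of $w_i(c,x)$ is a multiple of $X_i-\bar X$, with coefficients $O(d^{-1/2})$. The
covariance matrix of these projections for $c$ and $c'$ is exactly
$\alpha_n(R-U)$, where $\alpha_n\to\alpha$ by the central limit theorem.

The variance of $Y_t''$ is thus given by~\eqref{eq:var} with $T(R)-U$ replaced by
$T(R)-U-\alpha_n(R-U)$. By Lemma~\ref{lem:map}(i) and the estimates above,
$\E[I_t(Y_t'')^2]=o(b_t)$.

Let $\sigma^2$ be the variance of $Y_t'$ given the past and $v$. Then
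$\E[I_t\sigma^2]=O(b_t)$, and
\[
\sigma^2=O(\langle\|R-U\|\rangle_t)=O\big(n^{-1/4}+\langle\ind{Q>\sqrt n}\rangle_t\big).
\]
As $Y_t'$ is a sum of independent centered terms of size $O(d^{-1/2})$, its
conditional fourth moment is at most $3\sigma^4+O(\sigma^2/d)$. Hence
$\E[I_t(Y_t')^4]=o(b_t)$.

A bad step requires $|Y_t'|>1/4$ or $|Y_t''|>1/4$. So the probability that one
occurs is $\sum_to(b_t)=o(1)$. \hfill$\square$
\end{proof}

For $k=2$ and constant $d>0$ the conclusion is false. With probability bounded away
from zero there is a directed triangle whose vertices have no other out-neighbors,
and it has no stable $2$-coloring.

\section{Finding stable colorings}

In \textbf{random-order dynamics}, each step picks a uniformly random unhappy
vertex, which moves to a different color. The new color may be a best response, or
it may be chosen by any other rule.

\begin{theorem}\label{thm:hard}
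For every $k\ge2$ there are $\zeta,\delta>0$ and $d_1$ such that the following hold
in $D(n,p)$ for $d_1\le d\le n/2$.
\begin{enumerate}
\item[(a)] From any initial coloring chosen independently of the digraph, w.h.p.\
random-order dynamics visits no $\zeta$-stable coloring in its first
$e^{\delta n/2}$ steps.
\item[(b)] Every algorithm of sensitivity $o(n)$ $\zeta$-succeeds with probability
$o(1)$.
\end{enumerate}
\end{theorem}

Both parts rest on the next lemma. Call two copies $G,G'$ of $D(n,p)$
\textbf{linked} if they share a fixed set of rows and their other rows are
independent. The case $G=G'$ is included.

\begin{lemma}\label{lem:repel}
For every $k\ge2$ there are $B$, $d_1$ and $0<4\zeta\le\delta$ such that, for
$d\ge d_1$ and linked $G,G'$, the following hold with probability
$1-e^{-\Omega(n)}$.
\begin{enumerate}
\item[(i)] $G$ has at most $e^{\delta n}$ colorings that are $\zeta$-stable, and all
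of them are $B$-balanced.
\item[(ii)] If $c$ is $\zeta$-stable in $G$ and
$\delta n\le\dist(c,c')\le2\delta n$, then at least $10\delta n$ vertices with
$c(v)=c'(v)$ are unhappy under $c'$ in $G'$.
\end{enumerate}
Moreover, fix a coloring $c_0$ and condition on at most $n/2$ rows of $G$. Then:
\begin{enumerate}
\item[(iii)] With probability at least $1-e^{-2\delta n}$, no $B$-balanced
$\zeta$-stable coloring lies within distance $2\delta n$ of $c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $B$, $\delta$, $\zeta$ and $d_1$ in this order. If $c$ is not
$B$-balanced, then by Chebyshev's inequality a vertex of its largest class is happy
with probability at most $4/B^2$. In a $\zeta$-stable coloring at least $n/(2k)$ of
these vertices are happy. The probability that this happens for some such $c$ is at
most $(2k)^n(4/B^2)^{n/2k}\le e^{-n}$, for large $B$. Let $a$ be given by
Lemma~\ref{lem:row} for this $B$.

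Fix $B$-balanced class sizes, and let $\pi_i$ be the probability that a vertex of
color $i$ is happy. By Lemma~\ref{lem:row}, $\pi_i\ge a/2$ and
$\sum_i\pi_i\le1+O(d^{-1/2})$. The sum of $\prod_v\pi_{c(v)}$ over the colorings
with these sizes is at most $(\sum_i\pi_i)^n$. Consider pairs $(c,H)$ in which $c$
is $B$-balanced and $H$ is a set of $\lceil(1-\zeta)n\rceil$ happy vertices. Their
expected number is at most
\begin{equation}\label{eq:count}
n^k\binom n{\lfloor\zeta n\rfloor}(2/a)^{\zeta n}e^{O(n/\sqrt d)}\le e^{\delta n/2},
\end{equation}
for small $\zeta$ and large $d_1$. Markov's inequality gives (i).For (ii), fix $c$, $H$ and $c'$, and let $i$ be the color from
Lemma~\ref{lem:row}(iii). At least $n/(2k)$ vertices of $H$ have color $i$ in both
colorings. Condition on $H$ being happy under $c$ in $G$. Each of these vertices is
then unhappy under $c'$ in $G'$ with probability at least $a\sqrt\delta/2$, whether
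or not its row is shared, and these events are independent. By the Chernoff bound,
fewer than $a\sqrt\delta\,n/(8k)$ of them occur with probability at most
$e^{-a\sqrt\delta\,n/(32k)}$. There are $e^{O(\delta\ln(1/\delta))n}$ choices of
$c'$. For small $\delta$, this and~\eqref{eq:count} give (ii).

For (iii), fix a $B$-balanced coloring. Each vertex whose row is not conditioned on
is unhappy with probability at least $a/2$. So the coloring is $\zeta$-stable with
probability at most $e^{-an/32}$. Take a union bound over the
$e^{O(\delta\ln(1/\delta))n}$ colorings near $c_0$. \hfill$\square$
\end{proof}

To deduce a bound for algorithms, we let the digraph evolve. For a constant $\tau$
and an even $K\in[\tau,n]$, let $G^0\sim D(n,p)$, and for $j<K$ obtain $G^{j+1}$
from $G^j$ by redrawing each row independently with probability $\tau/K$. Given
which rows are redrawn at which times, any two of these digraphs are linked.

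Let $\mathcal P$ be a property of a digraph together with a coloring. Call it
\textbf{$\delta$-untraceable} if, for some $\tau$ and uniformly in $K$, the
following event has probability $e^{-\Omega(n)}$: there are colorings
$c^0,\dots,c^K$ such that every $(G^j,c^j)$ satisfies $\mathcal P$ and
$\dist(c^j,c^{j+1})\le\delta n$ for all $j<K$.

\begin{lemma}\label{lem:chain}
Let $\mathcal P$ be $\delta$-untraceable, let $\zeta\le\delta/4$ and let
$\sens(f)=o(n)$. The probability that some coloring satisfying $\mathcal P$ agrees
with $f$ at all but $\zeta n$ vertices is $o(1)$.
\end{lemma}

\begin{proof}
Suppose that this event has probability at least $\sigma>0$ along a subsequence.
Choose an even $K=o(n)$ with $K/(1+\sens(f))\to\infty$, and use the same coins on
all of $G^0,\dots,G^K$. Call a step \emph{good} if the event holds at both of its
ends and $\|f(G^j)-f(G^{j+1})\|_F^2\le\delta n$.

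The transition operator is reversible and positive semidefinite, so the event holds
at both ends with probability at least $\sigma^2$. By~\eqref{eq:es},
\begin{align*}
\E\|f(G^j)-f(G^{j+1})\|_F^2&=2\sum_S\big(1-(1-\tau/K)^{|S|}\big)\E\|f_S\|_F^2\\
&\le\frac{\tau n}K\sens(f)=o(n).
\end{align*}
So a step is good with probability at least $\sigma^2/2$.

Fix the coins, and let $M$ be the transition operator restricted to good steps. It
is self-adjoint on $L^2(D(n,p))$. As $K$ is even, Jensen's inequality for the
spectral measure gives $(\mathbf1,M^K\mathbf1)\ge(\mathbf1,M\mathbf1)^K$. Averaging
over the coins, all $K$ steps are good with probability at least
$(\sigma^2/2)^K=e^{-o(n)}$.

If two colorings agree with two outputs at $v$ and give $v$ different colors, then
$v$ contributes at least $2$ to the squared distance between the outputs. Across a
good step the colorings therefore differ on at most
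$\delta n/2+2\zeta n\le\delta n$ vertices. This contradicts untraceability.
\hfill$\square$
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
We take the constants of Lemma~\ref{lem:repel}.

\smallskip\noindent\emph{(a)} By parts (i) and (iii), w.h.p.\ the initial coloring
is farther than $2\delta n$ from every $\zeta$-stable coloring. Fix such a coloring
$c$, and let $\Delta$ be the distance from the current coloring to $c$. Suppose that
$\delta n\le\Delta\le2\delta n$. By part (ii), at least $10\delta n$ choices of the
moving vertex increase $\Delta$ by one, while at most $2\delta n$ can decrease it.
So $5^{-\Delta}$ is a supermartingale in this range. Each time $\Delta$ enters the
range from above, it crosses it with probability at most $5^{1-\delta n}$. A union
bound over $c$ and the time of entry gives
$e^{3\delta n/2}\,5^{1-\delta n}=o(1)$.

\smallskip\noindent\emph{(b)} By Lemma~\ref{lem:chain}, it is enough to show that
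$\zeta$-stability is $\delta$-untraceable. Take $\tau=2$. With probability
$1-e^{-\Omega(n)}$ at least half of the rows are redrawn at some time. Condition on
such a pattern of redrawings.

By part (ii), no distance $\dist(c^0,c^j)$ lies in $[\delta n,2\delta n]$, except
with probability $e^{-\Omega(n)}$. Since consecutive colorings are within
$\delta n$, it follows that $\dist(c^0,c^K)<\delta n$. Now condition on $G^0$, and
apply part (iii) to $G^K$ for each of the at most $e^{\delta n}$ choices of $c^0$.
Such a $c^K$ exists with probability $e^{-\Omega(n)}$. \hfill$\square$
\end{proof}

\section{The threshold for many colors}

The previous argument needs ties to be rare, which forces $d_1(k)$ to be large. We
now show that low-sensitivity algorithms fail as soon as the range of
Proposition~\ref{prop:greedy} ends. The idea is that a stable coloring has a color
class with unusually few internal arcs, and such a class cannot be moved gradually.

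\begin{theorem}\label{thm:threshold}
For every $\varepsilon>0$ and $k\ge k_0(\varepsilon)$ there is $\zeta>0$ such that,
for $(\frac12+\varepsilon)k\ln k\le d\le n/2$, every algorithm of sensitivity $o(n)$
$\zeta$-succeeds on $D(n,p)$ with probability $o(1)$.
\end{theorem}

Assume that $\varepsilon\le1/10$, and put $\beta=\varepsilon^2/1000$ and
$I_0=(1-\beta)\ln k$. For a size $s$, let $m=s-1$ and $I(t)=m\,\KL(t/m\,\|\,p)$. If
$I(0)<I_0$, we say that $s$ has \textbf{type~0} and set $t(s)=0$. Otherwise $s$ has
\textbf{type~1}, and $t(s)$ is the largest integer $t\le mp$ with $I(t)\ge I_0$. The
sizes of type~0 form an initial interval.

A set $S$ is \textbf{deep} if $|S|\ge(1-\beta)n/k$ and all but $\beta|S|$ of its
vertices have at most $t(|S|)$ out-neighbors in $S$.

\begin{lemma}\label{lem:deep}
Let $k\ge k_0(\varepsilon)$ and $\zeta\le\beta^2/6$. With probability at least
$1-e^{-n}$, every $\zeta$-stable coloring has a deep class.
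\end{lemma}

\begin{proof}
We first show that for $s\ge(1-\beta)n/k$,
\begin{equation}\label{eq:tail}
\Pr[\Bin(s,p)\le t(s)]\ge k^{-1+\beta/2}.
\end{equation}
For type~0 the probability is at least $e^{-I_0}/2$. For type~1 write $t=t(s)$. The
inequality of Zubkov and Serov~\cite{ZS13} states that
\[
\Pr[\Bin(m,p)\le j]\ge\Phi\big(\mathrm{sgn}(j-mp)\sqrt{2I(j)}\big)
\qquad(0<j<m),
\]
where $\Phi$ is the standard normal distribution function. For $j=t+1$ the right
side is at least $\Phi(-\sqrt{2I_0})$. The ratio of the binomial masses at $t+1$ and
$t$ is at most $2mp/(t+1)$. This is at most $16I_0$, because $t+1\le mp/2$ implies
$mp/8\le I(t+1)<I_0$. Adding one more trial costs a factor of at most $2$. So the
probability in~\eqref{eq:tail} is at least $\Phi(-\sqrt{2I_0})/(2+32I_0)$, which
suffices for large $k$.

Call a class \emph{large} if it has at least $(1-\beta)n/k$ vertices and at least
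$\beta k/2$ other classes are no bigger. The classes that fail the first condition
hold at most $(1-\beta)n$ vertices. Those that fail the second hold at most
$2\beta n/3$. So the large classes hold at least $\beta n/3$ vertices.

Call a vertex of a large class $S$ \emph{blocked} if all the other colors have load
above $t(|S|)$. By~\eqref{eq:tail} this has probability at most
$\exp(-\beta k^{\beta/2}/2)$. The probability that some coloring has $\beta^2n/6$
blocked vertices is at most $(2k)^n\exp(-\beta^3k^{\beta/2}n/12)\le e^{-n}$.

A happy vertex of $S$ that is not blocked has at most $t(|S|)$ out-neighbors in $S$.
So at most $\beta^2n/3$ vertices of the large classes exceed their bound, and one of
these classes is deep. \hfill$\square$
\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
Put $\delta=\beta/(2k)$ and $\zeta=\min(\delta/4,\beta^2/6)$. Split the sizes from
$(1-\beta)n/k$ to $n$ into a bounded number of windows, each of a single type and
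contained in some $[s,(1+\beta)s]$. For a color and a window, let $\mathcal P$ be the
property that the class of this color is deep and has its size in this window. By
Lemmas~\ref{lem:chain} and~\ref{lem:deep}, it is enough to prove that each such
$\mathcal P$ is $\delta$-untraceable.

So let $S^j$ be deep in $G^j$, with size in the window, and suppose that
$|S^j\triangle S^{j+1}|\le\delta n\le\beta s$. Put $h=\lceil4/\varepsilon^2\rceil+1$.
For large $\tau$, with probability $1-e^{-\Omega(n)}$, every stretch of
$\lfloor K/h\rfloor$ steps redraws all but $\beta s/2$ rows. Condition on such a
pattern. Below, the constants in the terms $O(s)$ and $O(r)$ depend only on
$\varepsilon$. These terms absorb the polynomially many choices of times and sizes.
We treat the two types separately.

\smallskip\noindent\emph{1) Type 0.}
Let $r=\lfloor(1-\beta)s\rfloor$. Each $S^j$ contains a set $A^j$ of exactly $r$
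vertices that spans no arc of $G^j$. We have
\[
|A^{j+1}\setminus A^j|\le4\beta r,\qquad pr\ge\tfrac{1+\varepsilon}2\ln k,
\qquad n/r\le2k .
\]
Put $\gamma=\varepsilon/2$ and $J_1=A^0$. Given $J_1,\dots,J_\ell$ with union
$W_\ell$, let $J_{\ell+1}$ be the first later set $A^j$ that has at least $\gamma r$
vertices outside $W_\ell$. It has at most $(\gamma+4\beta)r$ such vertices.

For $\ell\le h$, we bound the expected number of sequences $(J_1,\dots,J_\ell)$ with
these intersection sizes, each set spanning no arc at its time, by
$\exp(\Theta_\ell\,r\ln k+O(r))$. For the first set we may take
\[
\Theta_1=1-\tfrac{1+\varepsilon}2=\tfrac{1-\varepsilon}2 .
\]
There are at most $\exp((\gamma+4\beta)r\ln k+O(r))$ choices for each further set.
It contains at least $(2\gamma-\gamma^2)r^2-r$ ordered pairs that do not lie inside
$W_\ell$. The corresponding arcs must be absent, and they are independent of all the
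arcs considered before. So we may take
\[
\Theta_{\ell+1}-\Theta_\ell=\gamma+4\beta-(2\gamma-\gamma^2)\tfrac{1+\varepsilon}2
\le-\varepsilon^2/4 .
\]
Hence $\Theta_h\le-1/2$, and the construction reaches $J_h$ with probability
$e^{-\Omega(n)}$.

Otherwise it stalls at some $\ell<h$ for at least $\lfloor K/h\rfloor$ steps. At the
end of these steps, $A^j$ has fewer than $\gamma r$ vertices outside $W_\ell$, and
all but $\beta r$ of its rows have been redrawn since the time of $J_\ell$. Adding
this set to the sequence gives the exponent
\[
\Theta_\ell+\gamma-(1-\beta)\tfrac{1+\varepsilon}2\le-\varepsilon/4 .
\]
For large $k$ this case also has probability $e^{-\Omega(n)}$.

\smallskip\noindent\emph{2) Type 1.}
Let $j$ be the first time with $|S^0\setminus S^j|\ge s/2$, or $j=K$ if there is
none. Write $S=S^0$ and $S'=S^j$. In both cases $|S\cap S'|\ge(\frac12-\beta)s$.

For $v\in S$, let $E_v$ be the event that $v$ has at most $t(|S|)$ out-neighbors in
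$S$ in $G^0$. Define $E_v'$ in the same way for $S'$ and $G^j$. For fixed sets, each
of these events has probability at most $e^{-I_0}$, by the Chernoff bound. We claim
that for $v\in S\cap S'$,
\begin{equation}\label{eq:pair}
\Pr[E_v\cap E_v']\le e^{-I_0-I_0/13},
\end{equation}
provided that the row of $v$ was redrawn or $|S\setminus S'|\ge s/2$.

If the row was redrawn, the two events are independent. Otherwise let
$q=t(|S|)/(|S|-1)$, and let $\lambda\in[0,2]$ be the likelihood ratio of
Bernoulli$(q)$ to Bernoulli$(p)$. On $E_v$ the product
$\prod_{u\in S\setminus\{v\}}\lambda(x_u)$ is at least $e^{I_0}$. The same holds on
$E_v'$ for the analogous product over $S'$. Hence $e^{I_0}\Pr[E_v\cap E_v']$ is at
most the expected geometric mean of the two products.

This expectation factors over $u$, and each factor is at most $1$ by
Cauchy--Schwarz. Since $y\ln y-y+1\le3(\sqrt y-1)^2$ on $[0,2]$, the factor of each
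$u\in S\setminus S'$ is
\[
\E\sqrt\lambda=1-\tfrac12\E(\sqrt\lambda-1)^2\le1-\tfrac16\KL(q\|p)
\le\exp\Big(-\frac{I_0}{6|S|}\Big).
\]
There are at least $s/2$ such factors and $|S|\le(1+\beta)s$, which
proves~\eqref{eq:pair}.

Let $N=|S\cup S'|\le3s$. At most $3\beta s$ vertices fail one of their events. There
are at most $\exp(N\ln k+O(s))$ ways to choose $S$, $S'$ and these vertices. By the
choice of $j$, inequality~\eqref{eq:pair} applies to at least $(\frac12-4\beta)s$ of
the other vertices. The rows of distinct vertices are independent, so the expected
number of such configurations is at most
\begin{multline*}
\exp\Big(N\ln k-I_0(N-3\beta s)-\tfrac1{13}I_0(\tfrac12-4\beta)s+O(s)\Big)\\
\le\exp\Big(-\tfrac1{30}s\ln k+O(s)\Big).
\end{multline*}
For large $k$ this is $e^{-\Omega(n)}$. \hfill$\square$
\end{proof}

\section{Discussion and open problems}

Random digraphs of growing degree have stable colorings, at least when $k$ divides
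$n$. In the ranges of Theorems~\ref{thm:hard} and~\ref{thm:threshold}, however, any
rule that selects one with constant probability must recolor a constant fraction of
the network, on average, when a single player changes its neighbors.

Several problems remain. We expect that for $k\ge3$ stable colorings exist w.h.p.\ at
every constant $d$, and that the divisibility assumption is unnecessary. We do not
know the algorithmic threshold for small $k$. It would be valuable to extend the
lower bounds, for fixed $k$, to all polynomial-time algorithms under a standard
assumption. One can also make a fraction of the arcs reciprocal. When all of them
are, the dynamics converges quickly, and one may ask how much reciprocity is enough.
Finally, the conjecture of~\cite{KPR13} for strictly stable colorings of undirected
random graphs is not addressed by our methods.

\end{document}
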